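# A Short Proof of the Error Bound for Band-Energy Estimation with Continuous Slepian Multitapers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shih and Ding recently bounded the error of a finite-sample band $L^2$-norm estimator, built from prolate spheroidal wave functions (PSWFs), by four terms: time limitation, sampling, band limitation, and finite-term truncation. We give a short proof under their hypotheses, namely $W^{2,1}$ regularity outside the observation window, polynomial spectral decay beyond a cutoff not exceeding the Nyquist frequency, and a target band inside that cutoff. The proof uses Parseval's identity and the midpoint rule, each at two step sizes. At the sampling step, they control all tapers through one test function. At the Nyquist step of the band, they yield the Landau–Pollak approximation theorem, which the original proof imports. The time-limiting, sampling, and truncation constants all decrease. The published band-limiting constant contains a slip, and we show that the inequality as printed can fail for very narrow bands. Our bound holds for every half-bandwidth $\Omega$ and window length $T$. It implies the printed one whenever $\Omega(\Omega T+\pi)\ge 1/2$, and the version with the slip repaired in all cases.

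**Keywords:** band energy estimation, prolate spheroidal wave functions, multitaper methods, Landau–Pollak theorem, midpoint rule, non-asymptotic error bounds

## 1. Introduction

The energy of a signal in a single frequency band can be estimated without first estimating the whole spectrum. Shih and Ding [1] do this by correlating the samples with the first $\lfloor\Omega T/\pi\rfloor+1$ modulated PSWFs, where $T$ is the observation length and $\Omega$ is the half-bandwidth. Their main result [1, Theorem 4.2] is a deterministic four-term error bound, and it is the subject of this paper.

**The existing proof.** The only proof known to us is the one in [1]. It introduces infinite-sample and ideal coefficients, with a benchmark for each, and compares them one taper at a time. This uses the Peano kernel theorem, a calculation with Dirac combs, and the formula for the Fourier transform of a PSWF in terms of radial spheroidal functions. The truncation term is then taken from the Landau–Pollak approximation theorem [3], which is quoted without proof.

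**The proposed approach.** Two observations shorten the argument.

1. The Landau–Pollak theorem need not be a separate ingredient. The midpoint inequality that bounds the unobserved samples also proves that theorem, once the step $\Delta$ is replaced by $\pi/\Omega$.
2. By duality, the error in the whole coefficient vector is a quadrature error for one band-limited function of unit norm. No formula for an individual taper is needed, and no sum over tapers appears.

The only property of PSWFs that we use is that they form a doubly orthogonal basis.

**A correction to the statement.** Theorem 4.2 of [1] is not true exactly as printed. In the last display of [1, Appendix B.3], a factor $\sqrt{2\Omega}$ is replaced by $2\Omega$, which is legitimate only for $\Omega\ge1/2$. We give a counterexample with small $\Omega$. Our theorem implies the printed bound on a larger range than $\Omega\ge 1/2$, and implies the repaired bound everywhere.

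**Relation to earlier work.** The estimator, the four-term decomposition, and the use of Poisson summation for aliasing are those of [1]. So is the idea of bounding sampled tails by the midpoint rule and Bernstein's inequality. Related truncation estimates for sampled PSWFs appear in [7].

Bounding an eigenvalue by forcing a band-limited function to vanish at sampling points is a classical strategy of Landau and Pollak; see [3] and Landau's later work [4, 5]. Landau's version first convolves with an auxiliary window and gives a better eigenvalue bound than ours (Remark 4.1). We therefore claim no new eigenvalue estimate. What we have not found elsewhere is that the midpoint inequality, already needed for the other terms, suffices for this one too.

**Contributions.**

- Under the hypotheses of [1, Theorem 4.2], we prove the four-term bound from two elementary lemmas, without citing any eigenvalue estimate.
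- We replace a sum over all tapers by at most one of its summands, and the constant $\sqrt{12}$ by $\sqrt8$.
- We obtain a band-limiting coefficient that is independent of $T$ and optimal up to a factor $\pi^2/6$, and we show that the printed coefficient can fail.

**Organization.** Section 2 fixes the setting and Section 3 recalls the estimator. Section 4 states and proves the bound. Section 5 discusses the band-limiting constant, and Section 6 concludes. Proofs of the auxiliary results are in Appendix A.

## 2. Preliminaries

### 2.1. Problem Setup and Basic Operators

Write $\hat f(\omega)=\int f(t)e^{-i\omega t}\,dt$ and
$$\langle f,g\rangle=\int f\,\overline g\,dt=\frac1{2\pi}\int\hat f\,\overline{\hat g}\,d\omega,\qquad \|f\|^2=\langle f,f\rangle .$$
When $\hat f\in L^1$, point values of $f$ are those of its inverse Fourier integral. For $T>0$ put
$$\mathcal I_T=[-T/2,T/2],\qquad \|f\|_{\rm out}=\|f\|_{L^2(\mathbb R\setminus\mathcal I_T)}.$$

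The signal $x\in L^2(\mathbb R)$ is observed at an odd number of points with spacing $\Delta$, running from $-T/2$ to $T/2$. Thus $T/2$ is a multiple of $\Delta$, and the data are $y=(x(k\Delta))_{|k\Delta|\le T/2}$. The half sampling frequency is $W=\pi/\Delta$.

The band of interest is $\mathcal B=[\omega_0-\Omega,\omega_0+\Omega]$, with $\Omega>0$. Let $P_{\mathcal B}$ be the orthogonal projection onto the functions with spectrum in $\mathcal B$. The targets are the band norm $A=\|P_{\mathcal B}x\|$ and the band energy $E=A^2$.

### 2.2. Signal Assumptions

As in [1], we fix a cutoff $W_{\rm cut}$ with
$$\mathcal B\subset[-W_{\rm cut},W_{\rm cut}],\qquad W_{\rm cut}\le W. \tag{1}$$
The following are Assumptions 1, 2, and 4 of [1].

**Assumption 1 (Time regularity).** $x\in W^{2,1}(\mathbb R\setminus\mathcal I_T)$.

**Assumption 2 (Time localization).** $\|x\|_{\rm out}=\epsilon_T\|x\|$ with $0<\epsilon_T<1$.

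**Assumption 3 (Spectral decay).** For some $\alpha>0$ and some integer $r\ge2$, we have $|\hat x(\omega)|\le\alpha|\omega|^{-r}$ whenever $|\omega|>W_{\rm cut}$.

Since $\hat x\in L^2$, Assumption 3 gives $\hat x\in L^1$. We abbreviate
$$M=\big\|(|x|^2)''\big\|_{L^1(\mathbb R\setminus\mathcal I_T)}.$$

### 2.3. PSWF Ingredients

Let $\mathscr B_\Omega$ be the space of $L^2$ functions with spectrum in $[-\Omega,\Omega]$. The PSWFs $\psi_0,\psi_1,\dots$ of Slepian and Pollak [2] form a real orthonormal basis of $\mathscr B_\Omega$, and
$$\int_{\mathcal I_T}\psi_i\psi_j\,dt=\lambda_i\delta_{ij},\qquad 1>\lambda_0>\lambda_1>\dots>0.$$
Consequently,
$$\Big\|\sum_n z_n\psi_n\Big\|_{\rm out}^2=\sum_n(1-\lambda_n)|z_n|^2\qquad(z\in\ell^2). \tag{2}$$
The modulated functions $u_n(t)=e^{i\omega_0t}\psi_n(t)$ form an orthonormal basis of the range of $P_{\mathcal B}$. They also satisfy (2), since modulation preserves absolute values.

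## 3. The Band $L^2$-Norm and Band-Energy Estimators

Let $N=\lfloor\Omega T/\pi\rfloor$, and define the exact and the sampled coefficients by
$$a_n=\langle x,u_n\rangle,\qquad b_n=\Delta\sum_{|k\Delta|\le T/2}x(k\Delta)\overline{u_n(k\Delta)}.$$
Write $a=(a_0,\dots,a_N)$ and $b=(b_0,\dots,b_N)$, and let $|\cdot|$ denote the Euclidean norm.

**Definition 3.1** ([1, Definition 3.1]). The estimators of $A$ and $E$ are $A^{\rm est}=|b|$ and $E^{\rm est}=|b|^2$.

Since $P_{\mathcal B}x=\sum_{n\ge0}a_nu_n$, we have $A^2=\sum_{n\ge0}|a_n|^2$. The reverse triangle inequality in $\ell^2$ therefore gives
$$|A^{\rm est}-A|\le|b-a|+\Big(\sum_{n>N}|a_n|^2\Big)^{1/2}. \tag{3}$$

## 4. Main Results: Deterministic and Non-Asymptotic Error Bounds

### 4.1. Main Theorem and Corollary

Let $\zeta(r)=\sum_{n\ge1}n^{-r}$, so that $\zeta(r)\le\pi^2/6$, and put
$$\beta=\Big(1-\lambda_N+\frac{\Omega^2\Delta^2}{4}\Big)^{1/2}.$$

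**Theorem 4.1 (Main Theorem).** *Under (1) and Assumptions 1–3,*
$$|A^{\rm est}-A|\le\beta\Big(\epsilon_T^2\|x\|^2+\frac{\Delta^2}{8}M\Big)^{1/2}+\zeta(r)\sqrt{\frac\Omega\pi}\,\alpha W^{-r}+\sqrt8\,\|P_{\mathcal B}x\|_{\rm out}. \tag{4}$$

*Proof.* See Section 4.2.

For comparison, [1, Theorem 4.2] asserts that
$$|A^{\rm est}-A|\le e_{\rm tl}+e_{\rm sp}+e_{\rm bl}+e_{\rm ft}, \tag{5}$$
where
$$e_{\rm tl}=\gamma_1\epsilon_T\|x\|,\qquad e_{\rm sp}=\frac{\gamma_1\Delta\sqrt M}{\sqrt8},\qquad e_{\rm bl}=\gamma_2\,\alpha W^{-r},\qquad e_{\rm ft}=\sqrt{12}\,\|P_{\mathcal B}x\|_{\rm out},$$
$$\gamma_1^2=\sum_{n=0}^N\Big(1-\lambda_n+\frac{\Omega^2\Delta^2}{2}\Big)\le\Big(\frac{\Omega T}\pi+1\Big)\Big(\frac{\Omega^2\Delta^2}2+1\Big),\qquad \gamma_2^2=\frac{6\Omega^2(\Omega T+\pi)}{\pi}.$$
The displayed bound on $\gamma_1^2$ is immediate from $\lambda_n>0$. With the factor $\sqrt{2\Omega}$ restored, the argument of [1] gives, in place of $\gamma_2$, the coefficient
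$$\tilde\gamma_2=\frac3\pi\sqrt{\Omega(\Omega T+\pi)}.$$

**Corollary 4.2 (The bound of Shih and Ding).** *Assume (1) and Assumptions 1–3.*

1. *Inequality (5) holds with $\tilde\gamma_2$ in place of $\gamma_2$.*
2. *Inequality (5) holds as printed if $\Omega(\Omega T+\pi)\ge1/2$, and in particular if $\Omega\ge1/(2\pi)$.*

*Proof.* The number $\beta^2$ is at most the last summand of $\gamma_1^2$. Hence the first term of (4) is at most $e_{\rm tl}+e_{\rm sp}$. The third term is at most $e_{\rm ft}$. For the second term, note that $\zeta(r)^2<3$. We always have $\tilde\gamma_2^2\ge9\Omega/\pi$, and $\gamma_2^2\ge3\Omega/\pi$ when $\Omega(\Omega T+\pi)\ge1/2$. ∎

As in [1], any bound $|A^{\rm est}-A|\le e$ gives $|E^{\rm est}-E|\le e(2A+e)$.

### 4.2. Proof of Theorem 4.1

#### 4.2.1. Two sampling lemmas

**Lemma 4.3 (Parseval's identity for samples).** *Let $h>0$ and $f,u\in L^2(\mathbb R)$. Suppose that $\hat u$ vanishes outside $[-\pi/h,\pi/h]$, that $\hat f\in L^1$, and that $F(\omega)=\sum_{j\in\mathbb Z}\hat f(\omega+2\pi j/h)$ belongs to $L^2(-\pi/h,\pi/h)$. Then*
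$$h\sum_{k\in\mathbb Z}f(kh)\overline{u(kh)}=\frac1{2\pi}\int_{-\pi/h}^{\pi/h}F\,\overline{\hat u}\,d\omega .$$

*Proof.* See Appendix A.1.

**Lemma 4.4 (Midpoint inequality).** *Let $s_k$ be the midpoints of disjoint open intervals of length $h$ contained in $\mathbb R\setminus\mathcal I_T$. Under Assumption 1,*
$$h\sum_k|x(s_k)|^2\le\|x\|_{\rm out}^2+\frac{h^2}8M. \tag{6}$$
*For every $v\in\mathscr B_\Omega$ with $\|v\|=1$,*
$$h\sum_k|v(s_k)|^2\le\|v\|_{\rm out}^2+\frac{\Omega^2h^2}4\|v\|_{\rm out}. \tag{7}$$

*Proof.* See Appendix A.2.

We apply these lemmas at two step sizes, one for each term of (3).

#### 4.2.2. Step size $\pi/\Omega$: the truncation error

Let $h=\pi/\Omega$. For $k\in\mathbb Z$, let $s_k$ be the midpoint of
$$J_k=\big(-T/2+kh,\ -T/2+(k+1)h\big).$$
Since $(N+1)h>T$, only $J_0,\dots,J_N$ can meet $\mathcal I_T$.

The span of $\psi_0,\dots,\psi_{N+1}$ has dimension $N+2$, so it contains a unit vector $v$ that vanishes at the $N+1$ points $s_0,\dots,s_N$. Put $\sigma=\|v\|_{\rm out}$. Lemma 4.3 with $f=u=v(\cdot+s_0)$, followed by (7), gives
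$$1=h\sum_{k\notin\{0,\dots,N\}}|v(s_k)|^2\le\sigma^2+\frac{\pi^2}4\sigma .$$
The right side increases with $\sigma$. At $\sigma^2=1/8$ it is less than $1$, because $\pi^2<7\sqrt2$. Hence $\sigma^2>1/8$. On the other hand, $\sigma^2\le1-\lambda_{N+1}$ by (2). Thus
$$1-\lambda_n>\tfrac18\qquad(n>N).$$
Applying (2) to $P_{\mathcal B}x$, we obtain
$$\sum_{n>N}|a_n|^2\le8\sum_{n>N}(1-\lambda_n)|a_n|^2\le8\,\|P_{\mathcal B}x\|_{\rm out}^2. \tag{8}$$

#### 4.2.3. Step size $\Delta$: the quadrature error

Choose a unit vector $z\in\mathbb C^{N+1}$ with $|b-a|=\sum_{n\le N}\overline{z_n}(b_n-a_n)$. Put $v=\sum_{n\le N}z_n\psi_n$ and $u=e^{i\omega_0t}v$. Then $\|u\|=1$, the spectrum of $u$ lies in $\mathcal B$, and
$$|b-a|=\Delta\sum_{|k\Delta|\le T/2}x(k\Delta)\overline{u(k\Delta)}-\langle x,u\rangle .$$

For $|\omega|<W$ let $R(\omega)=\sum_{j\ne0}\hat x(\omega+2jW)$. For each $j\ge1$, one of the two numbers $|\omega\pm2jW|$ exceeds $(2j-1)W$ and the other is at least $2jW$. Both exceed $W_{\rm cut}$, so Assumption 3 gives
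$$|R(\omega)|\le\zeta(r)\,\alpha W^{-r}.$$
In particular $\hat x+R\in L^2(-W,W)$. Lemma 4.3 thus applies with $h=\Delta$, $f=x$, and $F=\hat x+R$. The contribution of $\hat x$ cancels $\langle x,u\rangle$, leaving
$$|b-a|=\frac1{2\pi}\int_{\mathcal B}R\,\overline{\hat u}\,d\omega-\Delta\sum_{|k\Delta|>T/2}x(k\Delta)\overline{u(k\Delta)}. \tag{9}$$

We apply the Cauchy–Schwarz inequality to both terms. Since $\mathcal B$ has length $2\Omega$ and $\int|\hat u|^2=2\pi$, the first has modulus at most $\zeta(r)\sqrt{\Omega/\pi}\,\alpha W^{-r}$.

For the second, the intervals of length $\Delta$ centered at the points $k\Delta$ with $|k\Delta|>T/2$ lie outside $\mathcal I_T$, because $T/2$ is a grid point. Also $|u|=|v|$, and $\|v\|_{\rm out}^2\le1-\lambda_N\le1$ by (2). So (6) and (7) give
$$\Delta\sum_{|k\Delta|>T/2}|x(k\Delta)|^2\le\epsilon_T^2\|x\|^2+\frac{\Delta^2}8M,\qquad \Delta\sum_{|k\Delta|>T/2}|u(k\Delta)|^2\le\beta^2 .$$
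Therefore $|b-a|$ is at most the sum of the first two terms of (4). Together with (3) and (8), this proves Theorem 4.1. ∎

**Remark 4.1.** Inequality (8) is the Landau–Pollak theorem quoted as [1, Lemma 2.1], with $8$ in place of $12$. Landau [5] proved the stronger bound $\lambda_{N+1}\le1/2$; see [6, (1.9)], where it is stated for $\Omega T\ge2\pi$. Citing it would replace $\sqrt8$ by $\sqrt2$ in (4) on that range. Nothing in this paper depends on it.

## 5. Discussion of the Band-Limiting Constant

Both sides of (4) are unchanged by a change of the unit of time. The printed term $e_{\rm bl}$ is not, and this is why Corollary 4.2(2) needs a restriction.

**Proposition 5.1.** *Fix an integer $r\ge2$.*

1. *For every $\theta\in(0,1)$, there are a signal and parameters satisfying (1) and Assumptions 1–3 for which*
$$|A^{\rm est}-A|>e_{\rm tl}+e_{\rm sp}+e_{\rm ft}+\theta\sqrt{\Omega/\pi}\,\alpha W^{-r}. \tag{10}$$
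2. *There are a signal and parameters satisfying the same hypotheses for which (5), with the printed $\gamma_2$, is false.*

*Proof.* See Appendix A.3.

By part 1, the factor $\zeta(r)\le\pi^2/6$ in (4) cannot be replaced by any constant below $1$. Part 2 does not affect the experiments of [1]. All of them have $\Omega\ge\pi$ rad/s, so Corollary 4.2(2) covers their bandwidths.

## 6. Conclusion

Under the hypotheses of [1], the four-term error bound follows from the double orthogonality of PSWFs, Parseval's identity, and the midpoint rule. Step size $\Delta$ produces the time-limiting, sampling, and band-limiting terms, and step size $\pi/\Omega$ produces the truncation term. The resulting estimate implies the repaired bound of [1] for all admissible parameters, and the printed bound when $\Omega(\Omega T+\pi)\ge1/2$. Without some such restriction, the printed bound is false.

## Appendix A. Proofs of Auxiliary Results

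### A.1. Proof of Lemma 4.3

Cut the inverse Fourier integral into intervals of length $2\pi/h$. This gives
$$hf(kh)=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}F(\omega)e^{ikh\omega}\,d\omega,$$
and the same formula holds with $u,\hat u$ in place of $f,F$. Thus $hf(kh)$ and $hu(kh)$ are the Fourier coefficients of $F$ and $\hat u$. The claim is Parseval's identity for Fourier series. ∎

### A.2. Proof of Lemma 4.4

Let $f$ be $x$ or $v$, and put $g=|f|^2$. On each of the given intervals, $g'$ is absolutely continuous, and two integrations by parts give
$$h\,g(s_k)=\int_{-h/2}^{h/2}\Big[g(s_k+t)-\tfrac12\big(\tfrac h2-|t|\big)^2g''(s_k+t)\Big]dt .$$
The weight multiplying $-g''$ lies in $[0,h^2/8]$. Summing over $k$, we obtain
$$h\sum_k|f(s_k)|^2\le\|f\|_{\rm out}^2+\frac{h^2}8\int_{\mathbb R\setminus\mathcal I_T}\max(-g'',0)\,dt .$$
For $f=x$ this gives (6). For $f=v$ we have
$$-g''=-2|v'|^2-2\operatorname{Re}(\overline v\,v'')\le2|v|\,|v''|,$$
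and $\|v''\|\le\Omega^2$ by Plancherel's theorem. The last integral is therefore at most $2\Omega^2\|v\|_{\rm out}$, which gives (7). ∎

### A.3. Proof of Proposition 5.1

*Part 1.* We place the signal on an alias of the band. Let $\Omega=1$. Choose $\hat\varphi\in C_c^\infty(-1,1)$ with $0\le\hat\varphi\le1$ and $\|\varphi\|>\theta/\sqrt\pi$. Then choose $W\ge3$ so large that
$$\|\varphi\|>\theta\,\pi^{-1/2}(1+3/W)^r. \tag{11}$$
Put $\Delta=\pi/W$, $W_{\rm cut}=W$, $\omega_0=W-2$, and
$$x_0(t)=e^{i\omega_0t}\varphi(t),\qquad x(t)=e^{-2iWt}x_0(t).$$

Condition (1) holds. Both signals are nonzero analytic Schwartz functions, so they satisfy Assumptions 1 and 2 for every $T$. The spectrum of $x$ lies in $[-W-3,-W-1]$. Hence $x$ satisfies Assumption 3 with $\alpha=(W+3)^r$, and $P_{\mathcal B}x=0$. In particular, $A=e_{\rm ft}=0$ for $x$.

Let $T\to\infty$ through multiples of $2\Delta$. Then $\gamma_1=O(\sqrt T)$, while $\|x\|_{\rm out}$ and $M$ decay faster than every power of $T$. Thus $e_{\rm tl}+e_{\rm sp}\to0$.

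The signals $x$ and $x_0$ have the same modulus and the same samples, hence the same $A^{\rm est}$. Moreover $P_{\mathcal B}x_0=x_0$, and $x_0$ satisfies Assumption 3 with every positive constant. Theorem 4.1 applied to $x_0$ therefore gives
$$\big|A^{\rm est}-\|\varphi\|\big|\le e_{\rm tl}+e_{\rm sp}+\sqrt8\,\|\varphi\|_{\rm out}\to0 .$$
For $x$, the left side of (10) thus tends to $\|\varphi\|$, and the right side tends to the right side of (11). So (10) holds for large $T$.

*Part 2.* Fix one example satisfying (10). For $L>0$ make the following replacements:

- $x(t)$ by $L^{-1/2}x(t/L)$;
- $T,\Delta$ by $LT,L\Delta$;
- $\Omega,\omega_0,W,W_{\rm cut}$ by their quotients by $L$;
- $\alpha$ by $L^{1/2-r}\alpha$.

The hypotheses are preserved. The PSWFs become $L^{-1/2}\psi_n(t/L)$, with the same eigenvalues, and $M$ becomes $L^{-2}M$. Hence $A^{\rm est}$, $A$, $e_{\rm tl}$, $e_{\rm sp}$, and $e_{\rm ft}$ are unchanged.

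However, $\alpha W^{-r}$ is multiplied by $L^{1/2}$ and $\gamma_2$ by $L^{-1}$. So $e_{\rm bl}\to0$ as $L\to\infty$. By (10), the difference $|A^{\rm est}-A|-e_{\rm tl}-e_{\rm sp}-e_{\rm ft}$ is a fixed positive number, and (5) fails for large $L$. ∎
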